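# Bending a tapered magneto-elastic swimmer close to any planar curve with a uniform three-component magnetic field

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an inextensible elastic filament, uniformly magnetized along its tangent and subject to resistive force theory. The only control is a magnetic field which is uniform in space. Suppose that the drag is anisotropic and that its profile along the filament is monotone and not constant. We prove that any state of finite energy can then be steered arbitrarily close, in $H^1$, to any curve of the same length whose tangent stays in a closed hemisphere. In three dimensions these targets include all planar curves, at any position. Neither the duration nor the intensity of the field is bounded. The proof shows that buckling under a strong, decreasing field can follow the motion of a pulled string backward in time.

## 1. Introduction

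Flexible magnetic filaments can be actuated from a distance, which makes them natural micro-robots (Dreyfus et al., 2005; Alouges et al., 2015). The price is that a uniform field offers only two or three scalar controls, while the filament has infinitely many degrees of freedom. Which shapes and positions can it reach?

Alouges, DeSimone, Giraldi and Zoppello (2017) raised the controllability question for three magnetized links. They showed that a symmetric swimmer never leaves the symmetric shapes, and that a different drag on one link lets a small oscillating field propel it. Local controllability of such chains, and its failure, were then studied by Giraldi and Pomet (2015), Moreau (2019), Giraldi et al. (2024) and Palazzolo et al. (2025). These results concern a few links near an equilibrium.

For continuous filaments, the Cauchy problem is treated by Mori and Ohm (2022) and Albritton and Ohm (2025), and the limit of many links by Moreau et al. (2025). Dal Maso et al. (2013) prove controllability when the shape itself is the control. The work closest to ours is that of Durastanti et al. (2020) on static shape programming. There the magnetization is designed for the targets, a given design yields a two-parameter family of equilibria, and a dynamic theory is listed as open.

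We show that in the dynamic problem a single uniform magnetization gives access to an infinite-dimensional family of shapes of large amplitude. Under a spectral condition, satisfied by all monotone non-constant drag profiles, every curve whose tangent lies in a closed hemisphere is approximately reachable. If the drag is anisotropic, its position can be prescribed too. Time and field strength are unrestricted. We know of no earlier global result of this kind for a magnetic filament.

The mechanism is as follows. The field acts as two opposite forces at the ends. When they pull hard, bending is negligible and the filament straightens like a string. When they push, the string equation is backward parabolic and ill posed. Yet the elastic filament has true solutions which follow the reversed string motion, provided that the load decreases fast enough. These solutions emanate from a straight state, and small transverse fields suffice to select them.

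Section 2 gives the model and the theorem. Section 3 deals with nearly straight shapes, Section 4 with the pulled string, and Section 5 with buckling. Limitations are discussed in Section 6.

## 2. Modeling

### 2.1 Equations of motion

The filament is a curve $X(s,t)\in\mathbb R^d$, $d\ge2$, with arc length $s\in[0,1]$ and tangent $\tau=X_s$. Its bending modulus and magnetization are scaled to one. In a field $\mathbf H$ its energy is
$$\mathcal E=\tfrac12\int|\tau_s|^2\,ds-\mathbf H\cdot\int\tau\,ds .$$
The normal and tangential drag coefficients are $1/m(s)$ and $1/(\gamma m(s))$, where $m$ is smooth and positive on $[0,1]$ and $\gamma>0$. With $\mu(\tau)=\mathrm{Id}+(\gamma-1)\tau\otimes\tau$, the balance of forces and torques reads
$$
\begin{aligned}
&X_t=m\,\mu(\tau)N_s,\qquad N=\sigma\tau-\tau_{ss},\qquad|\tau|=1,\\
&\tau_s=0,\quad N=\mathbf H(t)\qquad\text{at }s=0,1 .
\end{aligned}\tag{1}
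$$
Here $\sigma$ is a Lagrange multiplier.

We write $\|\cdot\|$ and $\|\cdot\|_j$ for the norms of $L^2(0,1)$ and $H^j(0,1)$, with $H^{-1}=(H^1_0)'$. We set $[\varphi]=\varphi(1)-\varphi(0)$ and $\mathsf P_\tau=\mathrm{Id}-\tau\otimes\tau$. A *state* is a curve $X\in H^2$ with $|X_s|=1$. Fields are piecewise smooth in time. A *solution* has $X\in L^2(H^4)\cap H^1(L^2)$ and $\sigma\in L^2(H^1)$, locally in time. In particular $X\in C(H^2)\cap L^4(H^3)$.

Put $q=\sigma+\frac32|\tau_s|^2$. Then $\tau\cdot N_s=q_s$, and the constraint $\tau\cdot\tau_t=0$ gives
$$-\gamma(mq_s)_s+m|\tau_s|^2q=m\big(\tfrac32|\tau_s|^4-|\tau_{ss}|^2+(\tau_s\cdot\tau_{ss})_s\big),\tag{2}$$
with $q=\mathbf H\cdot\tau$ at the ends.

Let $e$ be a unit vector and $\mathbf H=he+g(t)$, with $h$ constant and $g\perp e$. The linearized equation at $X=se$ for the transverse displacement $Y\perp e$ is
$$\int\big(m^{-1}Y_t\cdot\varphi+Y_{ss}\cdot\varphi_{ss}+hY_s\cdot\varphi_s\big)\,ds=g\cdot[\varphi]\qquad\text{for all }\varphi\in H^2 .\tag{3}$$

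**Proposition 1.** *(i) Every state and field give a unique global solution, which depends continuously on the state.*

*(ii) Fix $h$ and $T$. Let $X,X'$ be solutions on $[0,T]$ with fields $he+g$ and $he+g'$. Suppose that their initial tangents are within $\eta$ of $e$ in $H^1$, and that $g,g'\perp e$ have $C^1$ norm at most $\eta$, with $\eta$ small. Let $Y$ solve (3) with input $g-g'$, starting from the transverse part of $X-X'$. Then $Y$ and that transverse part differ in $L^\infty(H^2)$ by at most*
$$C\eta\big(\|\tau(0)-\tau'(0)\|_1+\|g-g'\|_\infty\big).$$

*Proof.* For existence we use minimizing movements, as Oelz (2011) does for isotropic drag. At each step we minimize, over states, $\mathcal E$ plus the dissipation with $\mu$ frozen at the previous step. Minimizers satisfy (1) with this frozen $\mu$ and a difference quotient for $X_t$. Since $\mathbf H$ has bounded variation, the energy inequality bounds $X$ in $L^\infty(H^2)\cap H^1(L^2)$, hence $N$ in $L^2(H^1)$. The identities
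$$(|\tau_s|^2)_s=-2N\cdot\tau_s,\qquad\sigma=N\cdot\tau-|\tau_s|^2,\qquad\tau_{ss}=\sigma\tau-N\tag{4}$$
bound $\sigma$ and $\tau_{ss}$ in $L^2(H^1)$. The Aubin–Lions lemma allows us to pass to the limit. For a constant field, $\mathcal E$ decreases by at least $c\int\|X_t\|^2dt$.

Any solution satisfies, with $f=(\sigma\tau)_s+(\gamma-1)q_s\tau$,
$$\int\big(m^{-1}X_t\cdot\varphi+X_{ss}\cdot\varphi_{ss}\big)=\int f\cdot\varphi+[\mathsf P_\tau\mathbf H\cdot\varphi].$$
Denote the difference of two solutions by $\delta$, and let $R=1+\|X\|_3+\|X'\|_3\in L^4_t$. Equation (2) gives
$$\|\delta q\|_1+\|\delta f\|\le C\big(R\|\delta X\|_3+R^2\|\delta X\|_2+|\delta\mathbf H|\big).$$
The semigroup of the free beam has maximal $L^2$ regularity, and maps a Dirac mass into $H^3$ with norm $O(t^{-7/8})$. So on an interval of length $T_0\le1$,
$$\|\delta X\|_{L^\infty H^2\cap L^4H^3}\le C\big(\|\delta X(0)\|_2+\|\delta f\|_{L^2L^2}+T_0^{1/8}\|\delta(\mathsf P_\tau\mathbf H)\|_\infty\big).$$
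We split time into intervals on which $\|R\|_{L^4}$ is small. This gives uniqueness, and Lipschitz dependence in the norm on the left.

In case (ii), both solutions are therefore within $O(\eta)$ of straight ones in that norm. By (2), $q-h$ is quadratically small in $L^2(H^1)$. The transverse parts of $f$ and $\mathsf P_\tau\mathbf H$ are $hY_{ss}$ and $g-hY_s$, up to remainders with Lipschitz constant $O(\eta)$. The same linear estimate concludes. ∎

### 2.2 A symmetry obstruction

If $m(s)=m(1-s)$, the map $X(s)\mapsto-X(1-s)$ preserves (1). By uniqueness, a centrally symmetric state stays so under every field. This is the obstruction found by Alouges et al. (2017) for three links. A second obstruction comes from
$$\frac{d}{dt}\int m^{-1}X\,ds=(\gamma-1)\int q_s\tau\,ds ,\tag{5}$$
which shows that the centre of drag cannot move when $\gamma=1$.

We exclude the first obstruction by the following condition.

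**(A)** Every non-constant solution of $m\phi''''=\rho\phi$, $\rho\in\mathbb R$, with $\phi''=\phi'''=0$ at both ends, satisfies $[\phi]\ne0$.

**Lemma 1.** *Condition (A) holds if $m$ is monotone and not constant.*

*Proof.* The eigenvalues are non-negative, and for $\rho=0$ the function $\phi$ is affine. For $\rho>0$ we use an argument of Sonin type. The function $V=\phi''^2-2\phi'\phi'''$ vanishes at the ends, and $V'=-2\rho\phi\phi'/m$. At a negative minimum of $V$ we would have $\phi'\neq0$, hence $\phi=0$, hence $V''<0$, which is absurd. So $V\ge0$.

If $V$ vanished on an interval, $\phi$ would be constant there, hence zero there and everywhere. Finally $(\rho\phi^2+mV)'=m'V$, so $\rho[\phi^2]=\int m'V\ne0$. ∎

### 2.3 Main result

**Theorem.** *Assume (A) and $\gamma\neq1$. Let $X_0$ be any state. Let $X_1$ be a Lipschitz curve such that, for some unit vector $e$,*
$$|X_1'|=1\quad\text{and}\quad X_1'\cdot e\ge0\quad\text{almost everywhere.}$$
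*For every $\delta>0$ there are a time $T$ and a piecewise smooth field on $[0,T]$ such that the solution starting from $X_0$ satisfies $\|X(T)-X_1\|_1<\delta$. If $\gamma=1$, the same holds up to a translation of $X_1$.*

In the plane, the targets include all graphs. In space, we may take $e$ normal to any given plane. With Lemma 1 and the two obstructions, this gives the following.

**Corollary.** *Let $d=3$ and let $m$ be monotone. Every planar curve of length one, parametrized by arc length, can be approached in $H^1$ from every state if and only if $m$ is not constant and $\gamma\ne1$.*

## 3. Steering near straight shapes

From now on we assume (A). Write $X\rightsquigarrow X'$ if $X'$ is in the $H^2$ closure of the set reachable from $X$. By Proposition 1 this relation is transitive.

Let $\rho_j(h)$ and $\phi_j(h)$ be the eigenvalues and normalized eigenfunctions of the form $\int(\phi''^2+h\phi'^2)$ on the orthogonal complement of the constants in $L^2(m^{-1}ds)$. In this basis (3) reads
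$$\dot Y_j=-\rho_jY_j+[\phi_j]\,g .$$
Call $h$ *regular* if the $\rho_j(h)$ are distinct and no $[\phi_j(h)]$ vanishes. By (A), $h=0$ is regular, since a multiple eigenspace would contain a function with $[\phi]=0$.

A self-adjoint analytic family of forms with compact resolvent has eigenvalues and an eigenbasis which are analytic on $\mathbb R$ (Kato, 1976, VII.3.9 and VII.4.22). Hence all but countably many $h$ are regular.

**Lemma 2.** *For every state $X_0$ and unit vector $e$, we have $X_0\rightsquigarrow x+se$ for some $x$. If $\gamma\ne1$, this holds for all $x$.*

*Proof. Relaxing.* For $\mathbf H=0$ we have $N\in H_0^1$, and (4) gives $\|\tau_s\|\le2\|N\|\le C\|X_t\|$. By the energy inequality,
$$-\tfrac{d}{dt}\|\tau_s\|\ge c\|X_t\|\ge c'\|\tau_s\|.$$
So $X$ converges in $H^2$ to a straight state, and $\int_0^\infty\|X_t\|\,dt\le C\|\tau_s(0)\|$.

*Turning.* For $\mathbf H=e$ all the $\rho_j$ are positive. By Proposition 1, a state with tangent near $e$ converges exponentially to a straight state of direction $e$. Finitely many such steps produce any change of direction.

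*Swimming.* We use a second-order expansion, as Alouges et al. (2017) do. Start from $se$ and apply $\mathbf H=\eta g(t)n$, where $n\perp e$ is a unit vector, $g\in C_c^\infty(0,\infty)$ and $\int g=0$. Let $Y$ be the scalar solution of (3) with $h=0$ and input $g$. It tends to zero, so the filament relaxes to a direction $e+o(\eta)$. We then turn it back to $e$. By (5),
$$\frac d{dt}\int m^{-1}X\cdot e=(\gamma-1)\Big(\mathbf H\cdot[\tau]+\int q_s(\tau\cdot e-1)\Big).$$
Here $\tau\cdot e-1=-\frac12|\tau-e|^2$ and $\|q_s\|\le C\|X_t\|$. The total change is therefore $(\gamma-1)\eta^2\mathcal Q+o(\eta^2)$, where
$$\mathcal Q=\int g\,[Y_s]\,dt=\frac1{2\pi}\int|\hat g(\omega)|^2\sum_{\rho_j>0}\frac{[\phi_j][\phi_j']\rho_j}{\rho_j^2+\omega^2}\,d\omega .$$
The series converges because $[\phi]$ and $[\phi']$ are bounded functionals on $H^2$. By completeness in $H^2$, some $[\phi_j']$ is nonzero. The poles are distinct, so the sum is not identically zero. We can thus choose $g$ with $\mathcal Q\neq0$.

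Repeating the manoeuvre with $-n$ cancels the transverse displacement. Iterating and letting $\eta\to0$, we obtain every translation in the half-line $(\gamma-1)\mathcal Q\,\mathbb R_+e$. Doing this along the $2d$ signed coordinate directions in turn gives all translations. ∎

**Lemma 3.** *Let $h$ be regular. Let $X^*$ be a solution on $(-\infty,0]$ whose field equals $he$ near $-\infty$, and such that $\tau^*(t)\to e$ in $H^1$ as $t\to-\infty$. Then from the state $se$ one can reach states whose tangent is arbitrarily close to $\tau^*(0)$ in $H^1$.*

*Proof.* Finitely many $\rho_j$ are non-positive. By Kalman's criterion, a smooth input in (3), depending linearly on $Y(0)$, annihilates these modes in unit time. After waiting until a fixed time $T$, we have $\|Y_s(T)\|_1\le\frac18\|Y_s(0)\|_1$.

Apply this input to the transverse part of $X-X^*$. By Proposition 1(ii), $\|\tau-\tau^*\|_1$ is halved in time $T$, provided that it and $\|\tau^*-e\|_1$ are initially at most some $\eta>0$. Choose $t_0$ such that the field of $X^*$ is $he$ and $\|\tau^*-e\|_1\le\eta$ for $t\le t_0$. Starting from $se$ at time $t_0-nT$, we get an error at most $2^{-n}\eta$ at time $t_0$. Then we apply the field of $X^*$, and let $n\to\infty$. ∎

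## 4. Straightening a graph by pulling on its ends

If bending is dropped from (1) and $\mathbf H=e$, then $N=a\tau$, where
$$
\begin{aligned}
&\tau_t=(ma\tau_s)_s+\gamma ma_s\tau_s+ma|\tau_s|^2\tau,\qquad\gamma(ma_s)_s=m|\tau_s|^2a,\\
&\tau=e,\quad a=1\qquad\text{at }s=0,1 .
\end{aligned}\tag{6}
$$
Generalized solutions of a related string equation were constructed by Shi and Vorotnikov (2017). We need smooth ones. The difficulty is that the diffusivity $ma$ becomes small where curvature concentrates.

**Proposition 2.** *Let $\tau_1$ be a smooth unit vector field on $[0,1]$, with $\tau_1\cdot e>0$ everywhere and $\tau_1=e$ near the ends. Then (6) has a global smooth solution starting from $\tau_1$, for which $a$ and $\tau\cdot e$ have positive lower bounds. For some $\nu>0$, the functions $\tau-e$, $a-1$ and all their derivatives are $O(e^{-\nu t})$.*

*Proof.* The second equation defines $a\in C^2$, with $0<a\le1$, as a smooth function of $\tau\in C^1$. All compatibility conditions hold. Schauder estimates and a contraction give a smooth solution on a maximal time interval. The function $|\tau|^2-1$ solves a linear homogeneous parabolic equation, so it vanishes. By the maximum principle, $w=\tau\cdot e\ge w_0:=\min\tau_1\cdot e$.

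*Step 1: the graph.* The curve moves with velocity $m(\gamma a_s\tau+a\tau_s)$. It is a graph $xe+y(x,t)$, with $y\perp e$, over an interval $[x_0(t),x_1(t)]$ of length at least $w_0$. We have
$$y_t=Dy_{xx},\qquad D=maw^2,\qquad y_x=0\text{ at }x_0,x_1 .$$
Since $a\le1$, we also have $\dot x_0\le0\le\dot x_1$.

The vector $y_{xx}$ solves $\partial_ty_{xx}=(Dy_{xx})_{xx}$, with the no-flux condition $(Dy_{xx})_x+\dot x_iy_{xx}=0$ at $x_i$. Let $Q=|y_{xx}|$ and let $\varphi\ge0$ be Lipschitz. Multiply the equation by $\varphi Dy_{xx}(|Dy_{xx}|^2+\varepsilon)^{-1/2}$ and let $\varepsilon\to0$. This gives
$$\frac d{dt}\int_{x_0}^{x_1}Q\varphi\le\int_{x_0}^{x_1}\big(Q\varphi_t-(DQ)_x\varphi_x\big).\tag{7}$$
In particular $\int Q$ does not increase. Extend $Q$, $D$ and $a$ by even reflection across $x_0$ and $x_1$.

*Step 2: curvature does not concentrate.* For $\xi\in[x_0,x_1]$ let $B=(\xi-r,\xi+r)$, and set
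$$M=\lim_{r\to0}\ \sup_{t,\xi}\int_BQ .$$
Suppose that $M>0$. Consider the interaction functional
$$J(\xi,t)=\iint Q(x)Q(x')\,\Phi\,dx\,dx',\qquad\Phi=\Big(1-\frac{\operatorname{diam}\{\xi,x,x'\}}r\Big)_+^2 .$$
With $\chi(x)=(1-|x-\xi|/r)_+$ we have
$$\Phi\le\chi(x),\qquad\Phi_{xx}\le-\tfrac2r\chi(x')\,\delta_{x'}+\tfrac2{r^2}\mathbf 1_B .$$
The reflected copies move away from $\xi$, which can only decrease $\Phi$. So (7) gives
$$\partial_tJ\le-\frac4r\int DQ^2\chi+\frac4{r^2}\int_BQ\int_BDQ .\tag{8}$$

Fix a small $\delta>0$. Choose $r$ so small that $\int_BQ\le M+\delta$ for all $(\xi,t)$, and $J<(M-\delta)^2$ at $t=0$. By the definition of $M$, $\sup J\ge M^2$. So there is a first time at which $J=(M-\delta)^2$ for some $\xi$. We show that the right side of (8) is negative there. Constants below do not depend on $\delta$ or $r$.

From $J\le(M+\delta)\int Q\chi$ we get $\int Q\chi\ge M-3\delta$, and so
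$$\int_BQ\,|x-\xi|\le4\delta r .\tag{9}$$
The interval $|x-\xi|\le16\delta r/M$ therefore carries mass at least $M/2$. Let $\alpha=\int aQ^2\chi>0$. By the Cauchy–Schwarz inequality, this interval contains a point $x_*$ with $a(x_*)\le C\delta r\alpha$. Undoing a reflection brings a point closer to $\xi$, so we may take $x_*\in[x_0,x_1]$.

On $[x_0,x_1]$ use the variable $\zeta=\int ds/m$, which is uniformly bi-Lipschitz in $x$. Then $0\le a_{\zeta\zeta}\le CaQ^2$, so $a_\zeta$ varies by at most $C\alpha$ within distance $r/4$ of $x_*$. Move from $x_*$ over this distance, in the direction in which $a$ decreases. Either $a_\zeta$ vanishes on the way, as it must if we meet an end, or positivity of $a$ forces $|a_\zeta|\le Ca(x_*)/r$ somewhere. In both cases $|a_\zeta(x_*)|\le C\alpha$.

For $x\in B$ and $x'$ between $x_*$ and $x$, concavity of $\chi$ on $B$ gives $|x-x'|\le2|x-x_*|\chi(x')$. Taylor's formula with integral remainder then yields
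$$a(x)\le C\alpha\,(\delta r+|x-\xi|).$$
This holds on $B\cap[x_0,x_1]$, and by reflection on $B$. With (9), it gives $\int_BDQ\le C\alpha\delta r$. The right side of (8) is thus at most $(\alpha/r)(C\delta-c)<0$.

Hence $J(\xi,\cdot)$ was larger just before. This is a contradiction, also when $\xi$ is an end, because $J$ is even about the ends. So $M=0$.

*Step 3: curvature is bounded.* Suppose that $|\tau_s(s_1,t_1)|=L=\max_{t\le t_1}\|\tau_s\|_\infty$ is large. The function $b=ma_s/a$ satisfies
$$b_s=m|\tau_s|^2/\gamma-b^2/m,\qquad b(0)\le0\le b(1).$$
Hence $|a_s|\le CLa$ for $t\le t_1$.

Use the variables $s'=L(s-s_1)$ and $t'$, where $dt'=L^2a(s_1,t)\,dt$. On $|s'|\le1$, the function $v=\tau_s/L$ is bounded by one and solves
$$v_{t'}=(\tilde Dv_{s'}+F)_{s'},$$
where $\tilde D$, $1/\tilde D$ and $F$ are bounded independently of $L$. The flux equals $\tau_{t'}$, so it vanishes at the ends of the filament. The De Giorgi–Nash estimate, up to the boundary and the initial time, gives a uniform Hölder bound for $v$ (Ladyzhenskaya et al., 1968).

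Thus $\int|\tau_s|\,ds\ge c$ on an interval of length at most $1/L$. Since $|\tau_s|\,ds\le Q\,dx$, this contradicts $M=0$ for large $L$.

So $\tau_s$ is bounded and uniformly Hölder continuous, and $a$ is bounded below. Schauder estimates give global existence and uniform bounds on all derivatives. Finally $1-w=\frac12|\tau-e|^2$ vanishes at the ends and is a subsolution of a uniformly parabolic equation with bounded drift. It decays exponentially, and interpolation gives the decay of all derivatives. ∎

## 5. Buckling into a prescribed shape under a strong field

**Proposition 3.** *Let $\tau_1$ be as in Proposition 2, and let $\delta>0$. There are a regular $h$ and a solution $X^*$ as in Lemma 3 such that $\|\tau^*(0)-\tau_1\|<\delta$.*

The proof occupies Sections 5.1–5.5. Using large controls to pass to a lower-order equation is in the spirit of Coron's work on viscous fluids (Coron, 2007). The richness of solutions defined for all negative times was studied, for the Navier–Stokes equations, by Constantin et al. (1997).

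### 5.1 Choice of the field

Take $\mathbf H=-e/\epsilon$, with $\epsilon>0$ depending on time. Multiply $N$ and $\sigma$ by $\epsilon$, and use a new time $t$ such that the physical time increment is $\epsilon\,dt$. Then (1) becomes
$$\tau_t=(m\mu(\tau)N_s)_s,\qquad N=\sigma\tau-\epsilon\tau_{ss},\qquad\tau_s=0,\ N=-e\ \text{ at the ends.}\tag{10}$$
The curve is recovered from $X_t=m\mu N_s$.

Let $(\bar\tau,a)$ be the solution of Proposition 2 with time reversed, so that $t\le0$. With $\bar N=-a\bar\tau$, it satisfies $\bar\tau_t=(m\mu(\bar\tau)\bar N_s)_s$. Extend $a$ smoothly and positively to $t\le1$, and set
$$\beta=e^{\nu t},\qquad\ell=\int_0^1\sqrt a\,ds,\qquad z=\frac1\ell\int_0^s\sqrt a\,ds' .$$

We choose, in this order, $\lambda_0\le\nu/8$ small, $\Lambda$ large, $k_0$ large and $t_*$ large. Define
$$\lambda=\lambda_0+\Lambda e^{\lambda_0t/4},\qquad\epsilon=\ell^2/k^2,$$
where $k(0)=k_0$, $\dot k=-\lambda k$ for $t>-t_*$, and $\epsilon$ is constant for $t\le-t_*$. Thus $kz_s$ is the local buckling wavenumber, and $\lambda$ is the rate at which $k$ is lowered. Define also a weight by $W(0)=1$ and $\dot W/W=4\lambda_0-2\lambda$.

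The symbol $\lesssim$ hides constants which depend only on $m$, $\gamma$, the string solution and $\lambda_0$. The symbol $O(\cdot)$ may also depend on $\Lambda$, but never on $k_0$ or $t_*$. For $t\le0$,
$$k_0\lesssim k=O(k_0e^{-\lambda_0t}),\qquad e^{2\lambda_0t}\le W=O(e^{2\lambda_0t}),\qquad\beta\lambda^{-1/4}\le\Lambda^{-1/4}.\tag{11}$$
We may assume $k\ge\lambda+1$ for $t\le1$. We choose $t_*$ such that $h=-1/\epsilon(-t_*)$ is regular and, for $t\le-t_*$,
$$\beta\le k^{-2},\qquad\lambda\le2\lambda_0,\qquad\operatorname{dist}(\epsilon^{-1/2},\pi\mathbb Z)\ge1 .\tag{12}$$

### 5.2 The linear problem

Let $A=-\partial_sm\partial_s:H^1_0\to H^{-1}$ and $G=A^{-1}$. Set
$$Su=-\epsilon u_{ss}-au,\qquad|u|_k=\|u\|+k^{-1}\|u_s\|,\qquad\|f\|_{\mathcal Y}^2=\int_{-\infty}^0\|f\|_{-1}^2\frac{dt}{W^2}.$$
The equation $u_t+ASu=f$ has growth rates of order $k^2$. It nevertheless has a uniformly bounded right inverse if no initial value is imposed. The reason is that modes only pass from unstable to stable as the load decreases. This is the sign condition of local solvability theory, and we use the corresponding commutator method (Hörmander, 1985, Ch. 26).

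**Lemma 4.** *For $f\in\mathcal Y$ there is a solution of $u_t+ASu=f$ on $t\le0$, depending linearly on $f$, with $u_s=Su=0$ at the ends and*
$$\int_{-\infty}^0\big(\|u_t\|_{-1}^2+\|Su\|_1^2+\lambda|u|_k^2\big)\frac{dt}{W^2}\lesssim\|f\|_{\mathcal Y}^2 .$$

*Proof.* We equip $H^1_0$ and $H^{-1}$ with the equivalent norms $\langle Av,v\rangle^{1/2}$ and $\langle v,Gv\rangle^{1/2}$. Then $AS$, with the stated boundary conditions, is the self-adjoint operator in $H^{-1}$ associated with the form $\int(\epsilon|v_s|^2-a|v|^2)$ on $H^1$.

This form is symmetric, quasi-coercive and Lipschitz in time. For such forms, the Cauchy problem with zero initial value and a source in $L^2(H^{-1})$ has a unique *strong* solution, meaning that $v_t,ASv\in L^2(H^{-1})$. Moreover, strong functions satisfy
$$\tfrac d{dt}\langle Sv,v\rangle=2\langle v_t,Sv\rangle+\dot\epsilon\|v_s\|^2-\int a_t|v|^2 .\tag{13}$$
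This is Lions' maximal regularity theorem, in the form given by Arendt et al. (2014). We extend $f$ by zero to $t\le1$.

*Step 1: an estimate for the adjoint.* Let $v$ be strong and compactly supported in $t<1$. We claim that, if $|\Gamma(t)-\lambda|\le5\lambda_0$,
$$\int\lambda|v|_k^2\,dt\le C\int\|-Gv_t+Sv-\Gamma Gv\|_1^2\,dt .\tag{14}$$
In this step constants do not depend on $\lambda_0$.

Take first $\Gamma=\lambda$, and put $S_\lambda=S-\lambda G$. Expanding the square and using (13), we see that the integral on the right is at least the time integral of
$$I=\|S_\lambda v\|_1^2+\dot\epsilon\|v_s\|^2-\int a_t|v|^2-\dot\lambda\|v\|_{-1}^2 .$$

For $t>-t_*$ and $\Lambda$ large, we have $\dot\epsilon\ge\frac32\lambda\epsilon$, $|a_t|\le\frac12\lambda a$ and $\dot\lambda\le\frac12\lambda^2$. Writing out $\lambda\langle S_\lambda v,v\rangle$ and using Young's inequality gives
$$\lambda\int a|v|^2+\tfrac12\lambda^2\|v\|_{-1}^2\le\lambda\epsilon\|v_s\|^2+\tfrac12\|S_\lambda v\|_1^2 .$$
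Hence $I\ge\frac\lambda2\int(\epsilon|v_s|^2+a|v|^2)$.

For $t<-t_*$, the last condition in (12) gives $(1+j)\,|\epsilon\pi^2j^2-1|\ge c$ for all integers $j\ge0$. Expanding in cosines, we find $\|\epsilon v_{ss}+v\|_{H^1}\ge c|v|_k$. Also $\|(a-1)v\|_{H^1}\le Ck^{-1}|v|_k$ and $\lambda\|Gv\|_1\le C\lambda_0|v|_k$. So $I\ge c|v|_k^2$ there.

This proves (14) for $\Gamma=\lambda$. Changing $\Gamma$ costs $C\lambda_0^2\|v\|^2$, which the left side absorbs for small $\lambda_0$.

*Step 2: the string part.* Solve the backward parabolic problem
$$u^\flat_t-A(au^\flat)=f,\qquad u^\flat\in H_0^1,\qquad u^\flat=0\ \text{ for }t\ge0 .$$
The function $\tilde u=u^\flat/W$ satisfies $-\tilde u_t+A(a\tilde u)+(2\lambda-4\lambda_0)\tilde u=-f/W$. Testing with $\lambda G\tilde u$ and then with $a\tilde u$ gives, for small $\lambda_0$,
$$\int\big(\lambda^2\|u^\flat\|_{-1}^2+\|u^\flat\|_1^2\big)W^{-2}dt\lesssim\|f\|_{\mathcal Y}^2 .$$

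*Step 3: the correction.* The sum $u=u^\flat+u^\sharp$ is a weak solution if, for all $v$ as in Step 1,
$$\int\langle u^\sharp,-Gv_t+Sv\rangle\,dt=-\int\epsilon\langle u^\flat_s,v_s\rangle\,dt .$$
Let $\omega=W/(k\sqrt\lambda)$. The choice $\Gamma=-\dot\omega/\omega$ is allowed in (14). Applying (14) to $\omega v$, we bound the right side by
$$C\|f\|_{\mathcal Y}\Big(\int\lambda|\omega v|_k^2\Big)^{1/2}\lesssim\|f\|_{\mathcal Y}\Big(\int\omega^2\|-Gv_t+Sv\|_1^2\Big)^{1/2}.$$
The Hahn–Banach theorem provides $u^\sharp$ with $\int k^2\lambda\|u^\sharp\|_{-1}^2W^{-2}dt\lesssim\|f\|_{\mathcal Y}^2$.

After a cutoff in time, $u$ is a weak solution with a source in $L^2(H^{-1})$. It equals the strong solution, because the adjoint problem is solvable. So $u$ is locally strong.

*Step 4: the bounds.* Let
$$r=\|f\|_{-1}+\|u^\flat\|_1+\lambda\|u^\flat\|_{-1}+k\sqrt\lambda\,\|u^\sharp\|_{-1}.$$
Then $\int r^2W^{-2}\lesssim\|f\|^2_{\mathcal Y}$ and $\lambda\|u\|_{-1}\lesssim r$. The inequality $\|v\|^2\lesssim\|v\|_{-1}\|v\|_{H^1}$, applied to $u^\flat$ and $u^\sharp$, gives
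$$\lambda\|u\|^2\lesssim r^2+r\sqrt\lambda\,|u|_k .$$
Since $\epsilon\|u_s\|^2=\langle Su,u\rangle+\int a|u|^2$, we obtain
$$\lambda|u|_k^2\lesssim r^2+r\|Su\|_1 .\tag{15}$$
Taking the squared $H^{-1}$ norm of the equation, and using (13) and (15),
$$\|u_t\|_{-1}^2+\|Su\|_1^2+\tfrac d{dt}\langle Su,u\rangle\lesssim r^2+r\|Su\|_1 .$$
Multiply by $\chi^2W^{-2}$, where $\chi(t)$ is a cutoff supported in $t<1$, equal to one on $[-n,0]$, with $|\dot\chi|\le2$. After integration by parts, the third term contributes at most $C\int\chi\,r\|Su\|_1W^{-2}$. Young's inequality and $n\to\infty$ give the estimate. Choosing the solution of least norm makes it linear in $f$. ∎

### 5.3 The nonlinear map

We use the stereographic chart
$$\Pi(y)=\frac{(4-|y|^2)e+4y}{4+|y|^2},\qquad y\perp e .$$
Write $\bar\tau=\Pi(\bar y)$ and $E=d\Pi(\bar y)$. For $w=(u,p)$, with $u\perp e$ and $p$ scalar, put
$$y=\bar y+u,\qquad\tau=\Pi(y),\qquad N=(p-a\,\bar\tau\cdot\tau)\tau-\epsilon\tau_{ss},$$
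$$\mathcal F(w)=\tau_t-(m\mu(\tau)N_s)_s .$$
Since $d\Pi(y)y=-\mathsf P_\tau e$, the boundary conditions of (10) follow from
$$p=0,\qquad y_s=0,\qquad\epsilon y_{ss}+y=0\qquad\text{at }s=0,1 .\tag{16}$$
These conditions are affine in $w$. Their homogeneous form is $p=u_s=Su=0$.

Define
$$\mathcal Tp=-\big(m\mu(\bar\tau)(p\bar\tau)_s\big)_s,\qquad\mathcal Mw=E(u_t+ASu)+\mathcal Tp .$$
The operator $\mathcal Ap:=\bar\tau\cdot\mathcal Tp=-\gamma(mp_s)_s+m|\bar\tau_s|^2p$ is an isomorphism from $H_0^1$ to $H^{-1}$, uniformly in time. At each time, set
$$\mathfrak e(w)=k|u|_k,\qquad\mathfrak n(w)=\|u_t\|_{-1}+\|Su\|_1+|u|_k+\|p\|_1 .$$

**Lemma 5.** *At each time, with no boundary conditions assumed,*
$$\|(\mathcal F'(0)-\mathcal M)w\|_{-1}\lesssim\beta\,(|u|_k+\|Su\|).\tag{17}$$
*If $\mathfrak e(w)\le1$, then for every $w'$,*
$$\|(\mathcal F'(w)-\mathcal F'(0))w'\|_{-1}\lesssim\mathfrak e(w)\,\mathfrak n(w')+\mathfrak n(w)\,\mathfrak e(w').\tag{18}$$

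*Proof.* We have $\mu(\bar\tau)E=E$ and
$$N'(0)w=E\,Su+p\bar\tau-\epsilon(2E_su_s+E_{ss}u).$$
Every term of $(\mathcal F'(0)-\mathcal M)w$ contains a derivative of $E$ or of $N(0)$, which is of size $\beta$. It also contains at most one derivative of $u$, $Su$, $\epsilon u_s$ or $\epsilon u_{ss}=-Su-au$. This gives (17). Likewise $\|N'(0)w\|_1\lesssim\mathfrak n(w)$.

Let $Z=(u,u_s/k)$ and $V=(Su,p)$. With $v=u+Su/a$ we have
$$\partial_s\big(\epsilon|u_s|^2+a|v|^2\big)=2a\,v\cdot(Su/a)_s+a_s|v|^2 .$$
Therefore $\|Z\|_\infty\lesssim\mathfrak n(w)$, with no loss in $k$. Moreover $\|u\|_1\le\mathfrak e(w)$ and $|Z_s|\lesssim k(|Z|+|V|)$. It follows that the $H^1$ norms of
$$Z\otimes Z',\qquad u\otimes V',\qquad u'\otimes V,\qquad u'\otimes Z\otimes Z$$
are bounded by the right side of (18).

After eliminating $\epsilon u_{ss}$, the vector $N$ is the sum of a quadratic polynomial in $u_s/k$ and a linear function of $V$, with coefficients smooth in $(s,u)$. So $(N'(w)-N'(0))w'$ is a combination of the four products above, with coefficients bounded in the algebra $H^1$. It obeys the same bound in $H^1$. In particular $\|N(w)-N(0)\|_1\lesssim\mathfrak n(w)$.

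The remaining terms of (18) come from $\tau_t$ and $\mu(\tau)$. They are handled by $\|fg\|_{-1}\lesssim\|f\|_1\|g\|_{-1}$ and $\|fg\|\lesssim\|f\|_1\|g\|$. ∎

### 5.4 Oscillations created at the ends

The string does not satisfy $\tau_s=0$ at the ends. Under compression this mismatch produces oscillations along the whole filament. They are too large to be treated as an error, so we construct them.

**Lemma 6.** *There is $w^a$ satisfying (16) such that, for $t\le0$,*
$$\mathfrak e(w^a)\lesssim\beta\lambda^{-1/4},\qquad k\,\mathfrak n(w^a)\lesssim\beta\lambda^{1/4},\qquad\|\mathcal F(w^a)\|_{-1}=O(\beta^{1/2}k^{-7/4}).$$

*Proof. Step 1: the expansion.* Let $\psi=kz$, so that $\epsilon\psi_s^2=a$. We try
$$
\begin{aligned}
u&=k^{-1}\operatorname{Re}(Ue^{i\psi})+k^{-2}\big(U_0+\operatorname{Re}(U_2e^{2i\psi})\big),\\
p&=k^{-1}P+k^{-2}\operatorname{Re}\big(P_1e^{i\psi}+P_2e^{2i\psi}\big).
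\end{aligned}
$$
The profiles depend on $(s,\vartheta,t)$, with $\vartheta\in\mathbb T=\mathbb R/2\pi\mathbb Z$, and are evaluated at $\vartheta=k(t)$. They will be $O(\beta)$ together with their derivatives up to order six.

Let $U^*$ be the complex conjugate of $U$. The non-oscillating term of order $k^{-2}$ in $\tau$ has coefficient
$$T_0=EU_0+\tfrac14d^2\Pi(\bar y)(U,U^*).$$
Furthermore
$$N=\bar N+k^{-1}P\bar\tau+k^{-2}\big(N_0+\operatorname{Re}(N_1e^{i\psi}+N_2e^{2i\psi})\big)+O(\beta k^{-3}),$$
where $N_0$ does not oscillate in $s$ and
$$
\begin{aligned}
N_1&=P_1\bar\tau+PEU-i\ell^2\big(2z_s(EU)_s+z_{ss}EU\big),\\
N_2&=3aEU_2+P_2\bar\tau+(\text{a quadratic form in }U).
\end{aligned}
$$
A derivative of a remainder costs a factor $k$. A factor $e^{i\psi}$ or $e^{2i\psi}$ gains $k^{-1}$ in $H^{-1}$.

Put $\nabla=\partial_\vartheta+iz$. For $t>-t_*$ we thus have $\|\mathcal F\|_{-1}=O(\beta k^{-2})$ as soon as
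$$N_2=0,\qquad\mathcal TP=\lambda\,\partial_\vartheta T_0,$$
$$E(-\lambda\nabla U+iz_tU)+mz_s^2\mu(\bar\tau)N_1-imz_s\,d\mu(\bar\tau)[EU]\,\bar N_s=0 .$$

The first equation gives $U_2$ and $P_2$ as quadratic forms in $U$. Since $\bar\tau\cdot d^2\Pi(U,U^*)=-|EU|^2$, the component of the second along $\bar\tau$ is solved by
$$P=-\tfrac\lambda4\,\mathcal A^{-1}\partial_\vartheta|EU|^2 .\tag{19}$$
As $P$ is a $\vartheta$-derivative, the normal component gives a periodic $U_0$. The component of the third equation along $\bar\tau$ gives $P_1$ as a linear form in $U$. Its normal component is
$$\mathcal DU:=\lambda\nabla U+i\,\mathsf c\,U_s=\mathsf b\,U+mz_s^2PU .\tag{20}$$
Here $\mathsf c=2maz_s>0$, and $\mathsf b(s,t)$ is a matrix determined by the string solution, with $|\mathsf b|\lesssim\beta$. To obtain $y_s=0$ at leading order, we impose
$$\operatorname{Im}(e^{i\vartheta z}U)=\bar y_s/z_s\qquad\text{at }s=0,1 .\tag{21}$$

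*Step 2: solving for $U$.* At fixed $t$, (20)–(21) is a Riemann–Hilbert problem on the cylinder $[0,1]\times\mathbb T$. Under the homogeneous form of (21), integration by parts gives, with norms in $L^2(\mathsf c^{-1}ds\,d\vartheta)$,
$$\|(\pm\lambda\nabla+i\mathsf c\,\partial_s)U\|^2=\lambda^2\|\nabla U\|^2+\|\mathsf cU_s\|^2\mp\lambda\iint z_s|U|^2ds\,d\vartheta .\tag{22}$$
The boundary terms vanish because they are $\vartheta$-derivatives of periodic functions.

The lower sign corresponds to the adjoint problem, which has the same boundary condition. A Cauchy–Riemann operator with a totally real boundary condition is Fredholm and has elliptic regularity, and its cokernel is the kernel of the adjoint problem (McDuff and Salamon, 2012, App. C). So $\mathcal DU=f$ has a solution with $\sqrt\lambda\|U\|\lesssim\|f\|$.

The operator $\nabla$ preserves the homogeneous boundary condition, and
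$$\mathcal D\nabla^jU=\nabla^jf-j\,\mathsf cz_s\nabla^{j-1}U .$$
Let $\|\cdot\|_*$ be the norm of $H^{12}(\mathbb T;L^2)$. Applying (22) with the upper sign to $\nabla^jU$, by induction on $j$, we get
$$\|U\|_{\mathcal U}:=\big(\lambda^2\|\nabla U\|_*^2+\|U_s\|_*^2+\lambda\|U\|_*^2\big)^{1/2}\lesssim\|f\|_* .$$

Let $\chi$ be a cutoff equal to one near $0$ and to zero beyond $\frac12$. The data (21) are lifted by
$$i\sum_{j=0,1}\chi\big(\sqrt{\lambda/\lambda_0}\,|s-j|\big)\,e^{-ij\vartheta}\,(\bar y_s/z_s)(j,t),$$
whose $\mathcal U$ norm is $\lesssim\beta\lambda^{1/4}$. Since $\partial_\vartheta|EU|^2=2\operatorname{Re}(E\nabla U\cdot EU^*)$ and $\mathcal A^{-1}$ maps $L^1$ to $H^1_0$, we have
$$\|P\|_{H^{12}(\mathbb T;H^1)}\lesssim\lambda^{-1/2}\|U\|_{\mathcal U}^2,\qquad\|PU\|_*\lesssim\lambda^{-1}\|U\|^3_{\mathcal U}.$$
On a ball of radius $C\beta\lambda^{1/4}$, the right side of (20) therefore has Lipschitz constant $\lesssim\beta\lambda^{-1/2}$. For large $\Lambda$, a contraction gives a solution with
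$$\|U\|_{\mathcal U}\lesssim\beta\lambda^{1/4}.\tag{23}$$

The right inverse of least norm is smooth in $t$ with bounded derivatives, and all time derivatives of the lift are $O(\beta)$. Hence so are those of $U$. Equation (20) trades $s$-derivatives for $\vartheta$-derivatives. This gives the regularity used in Step 1.

*Step 3: sizes.* Up to errors $O(\beta/k)$, and with suprema over $\vartheta$,
$$\mathfrak e\lesssim\sup\|U\|,$$
$$k\,\mathfrak n\lesssim\sup\big(\lambda\|\nabla U\|+\|U\|_1+\|U\|\,\|U\|_1+\|P\|_1+\lambda\|\partial_\vartheta U_0\|_{-1}\big).$$
The last term is $\lesssim\|P\|_1+\lambda\|U\|\|\nabla U\|$. So (23) gives the first two bounds of the lemma. They also hold for $t<-t_*$, where $|\dot k|\le\lambda k$. For those times, Lemma 5 and (12) give directly
$$\|\mathcal F\|_{-1}\lesssim\beta k^{-1}\le\beta^{1/2}k^{-2}.$$

*Step 4: exact boundary conditions.* At each end $j$ we make three corrections.

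1. The defect $d_1=y_s(j)$ is $O(\beta k^{-1})$. We add $-d_1\chi(|s-j|)\sin(\psi-kj)/\psi_s(j)$ to $u$.
2. After this, $d_2=(\epsilon y_{ss}+y)(j)$ is $O(\beta k^{-2})$. We add $-d_2\chi(\sqrt k\,|s-j|)$ to $u$.
3. The defect $d_3=p(j)$ is $O(\beta k^{-2})$. We add $-d_3\chi(|s-j|)$ to $p$.

A time derivative of a defect costs a factor $k$. The first and third corrections have $\mathfrak n=O(\beta k^{-2})$. The function $\chi(\sqrt k\,s)$ has $H^1$ norm $O(k^{1/4})$ and $H^{-1}$ norm $O(k^{-3/4})$, so the second has $\mathfrak n=O(\beta k^{-7/4})$. Now (16) holds. By Lemma 5 and $\mathfrak e\le k\mathfrak n$, the value of $\mathcal F$ changes by $O(\beta k^{-7/4})$. ∎

### 5.5 Proof of Proposition 3

Let $\mathcal X$ be the space of pairs $w$ with $p=u_s=Su=0$ at the ends, with norm
$$\|w\|_{\mathcal X}^2=\int_{-\infty}^0\big(\mathfrak n(w)^2+\lambda|u|_k^2\big)\frac{dt}{W^2}.$$
The operator $\mathcal M:\mathcal X\to\mathcal Y$ has a right inverse $\mathcal R$ of norm $\lesssim1$. Indeed, given $f$, take $p=\mathcal A^{-1}(\bar\tau\cdot f)$. Then $f-\mathcal Tp$ is normal to $\bar\tau$, and Lemma 4 gives $u$.

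We have $\sum_{j\le3}k^{-j}\|\partial_s^ju\|\lesssim\mathfrak n(w)$, and $k$ varies by a factor $O(1)$ on unit time intervals. Rescale $s$ by $k$ and use the multiplicative form of the embedding $L^2(H^3)\cap H^1(H^{-1})\subset C(H^1)$. This gives $|u(t)|_k^2=O\big(k\int_{t-1}^t\mathfrak n^2\big)$. By (11),
$$\mathfrak e(w)(t)=O\big(k_0^{3/2}e^{\lambda_0t/2}\|w\|_{\mathcal X}\big).\tag{24}$$
For $w\in\mathcal X$ we also have $\|Su\|^2=\epsilon\langle u_s,(Su)_s\rangle-\langle au,Su\rangle$, so
$$\|Su\|\lesssim|u|_k+k^{-1}\|Su\|_1 .$$

Combine these bounds with Lemmas 5 and 6, noting that $\mathfrak n(w^a)\,\mathfrak e(w')\lesssim\beta\lambda^{-1/4}\sqrt\lambda\,|u'|_k$. For $\|w\|_{\mathcal X}\le k_0^{-13/8}$ we obtain
$$\|\mathcal F'(w^a+w)-\mathcal M\|_{\mathcal X\to\mathcal Y}\le C\Lambda^{-1/4}+O(k_0^{-1/8}),$$
with $C$ independent of $\Lambda$. Moreover $\|\mathcal F(w^a)\|_{\mathcal Y}=O(k_0^{-7/4})$, because $\beta^{1/2}/W$ is square integrable.

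Fix $\Lambda$ large and then take $k_0$ large. The map $f\mapsto f-\mathcal F(w^a+\mathcal Rf)$ is a contraction of a ball of radius $O(k_0^{-7/4})$ in $\mathcal Y$. Its fixed point gives an exact solution of (10) on $(-\infty,0]$.

By Lemma 6 and (24), the total displacement $u$ satisfies $k|u|_k\le1$, and $\|u(t)\|_1\to0$ as $t\to-\infty$. Hence $\|\tau(0)-\tau_1\|\lesssim k_0^{-1}$, and $\tau(t)\to e$ in $H^1$ as $t\to-\infty$. For $t\le-t_*$ the field is $he$, with $h$ regular. Returning to physical time completes the proof. ∎

### 5.6 Proof of the Theorem

The hypothesis on $X_1$ means that $X_1'=\Pi(y_1)$ with $|y_1|\le2$. Approximate $y_1$ in $L^2$ by a smooth, compactly supported function with values in $\{|y|<2\}$. Its image $\tau_1$ under $\Pi$ is as in Proposition 2. For a planar curve in space, this is the lift to a "ramp" used by Altschuler and Grayson (1992) for curve shortening.

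By Proposition 3 and Lemma 3, some field takes $se$ to a state whose tangent is as close as we wish to $X_1'$ in $L^2$. By translation invariance, there is $x$ such that the same field takes $x+se$ to within $\delta/2$ of $X_1$ in $H^1$. If $\gamma\ne1$, Lemma 2 gives $X_0\rightsquigarrow x+se$, and continuous dependence concludes. If $\gamma=1$, the same holds for a translate of $x+se$, hence of $X_1$. ∎

## 6. Discussion

The asymmetry of the drag is used only in Section 3. It lets transverse fields set the amplitude of each unstable mode of the straight filament. The large deformation is then produced by a field of fixed direction. For a planar target in space, this direction is normal to the plane of the target.

The theorem describes the model, and is not a practical recipe. The fields are very strong, and the seed must be very accurate. This agrees with the sensitivity of buckled shapes observed numerically by Moreau et al. (2026). The target is approached at one instant and is not held. The approximation is in $H^1$, hence uniform in position, but says nothing about curvature. Resistive force theory also ignores self-contact.

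The hemisphere condition is needed only for Proposition 2, and we do not claim that it is necessary for reachability. We have not decided whether a planar field can produce all planar curves, or whether a spatial field can produce all space curves. Controllability in arbitrarily small time is also left open.

## 7. Conclusion

For a uniformly magnetized filament in space with a monotone drag profile, symmetry and isotropy of the drag are the only obstructions to approaching every planar curve at every position, when time and field strength are unrestricted. The proof rests on two facts. A pulled graph never develops a corner, and a filament buckling under a suitably decreasing load can retrace the motion of that graph.

## References

- Albritton, D., Ohm, L. (2025). Rods in flows: the PDE theory of immersed elastic filaments. arXiv:2503.14440.
- Alouges, F., DeSimone, A., Giraldi, L., Zoppello, M. (2015). Can magnetic multilayers propel artificial microswimmers mimicking sperm cells? *Soft Robotics* 2.
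- Alouges, F., DeSimone, A., Giraldi, L., Zoppello, M. (2017). Purcell magneto-elastic swimmer controlled by an external magnetic field. *IFAC-PapersOnLine* 50; arXiv:1611.02020.
- Altschuler, S., Grayson, M. (1992). Shortening space curves and flow through singularities. *J. Differential Geom.* 35.
- Arendt, W., Dier, D., Laasri, H., Ouhabaz, E. M. (2014). Maximal regularity for evolution equations governed by non-autonomous forms. *Adv. Differential Equations* 19.
- Constantin, P., Foias, C., Kukavica, I., Majda, A. (1997). Dirichlet quotients and 2D periodic Navier–Stokes equations. *J. Math. Pures Appl.* 76.
- Coron, J.-M. (2007). *Control and Nonlinearity*. AMS.
- Dal Maso, G., DeSimone, A., Morandotti, M. (2013). One-dimensional swimmers in viscous fluids: dynamics, controllability, and existence of optimal controls. arXiv:1302.0901.
- Dreyfus, R., et al. (2005). Microscopic artificial swimmers. *Nature* 437.
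- Durastanti, R., Giacomelli, L., Tomassetti, G. (2020). Shape programming of a magnetic elastica. arXiv:2003.02696.
- Giraldi, L., Lissy, P., Moreau, C., Pomet, J.-B. (2024). Necessary conditions for local controllability of a particular class of systems with two scalar controls. *ESAIM: COCV* 30.
- Giraldi, L., Pomet, J.-B. (2015). Local controllability of the two-link magneto-elastic micro-swimmer. arXiv:1506.05918.
- Hörmander, L. (1985). *The Analysis of Linear Partial Differential Operators IV*. Springer.
- Kato, T. (1976). *Perturbation Theory for Linear Operators*. Springer.
- Ladyzhenskaya, O., Solonnikov, V., Ural'tseva, N. (1968). *Linear and Quasi-linear Equations of Parabolic Type*. AMS.
- McDuff, D., Salamon, D. (2012). *J-holomorphic Curves and Symplectic Topology*. AMS.
- Moreau, C. (2019). Local controllability of a magnetized Purcell's swimmer. *IEEE Control Systems Letters* 3.
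- Moreau, C., Alouges, F., Lefebvre-Lepot, A., Levillain, J. (2025). The N-link model for slender rods in a viscous fluid: well-posedness and convergence to classical elastohydrodynamics equations. arXiv:2502.09988.
- Moreau, C., Giraldi, L., Bloomfield-Gadêlha, H. (2026). The hydrodynamic Euler-elastica: shape transitions in the dynamical buckling of elastic filaments in Stokes flow. arXiv:2607.16468.
- Mori, Y., Ohm, L. (2022). Well-posedness and applications of classical elastohydrodynamics for a swimming filament. arXiv:2208.03350.
- Oelz, D. (2011). On the curve straightening flow of inextensible, open, planar curves. *SeMA J.* 54.
- Palazzolo, L., Binois, M., Giraldi, L. (2025). Non-locally controllable but trackable magnetic head flagellated swimmer. arXiv:2511.02535.
- Shi, W., Vorotnikov, D. (2017). The gradient flow of the potential energy on the space of arcs. arXiv:1702.00747.
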